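\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\rs}{\rho^{\mathrm{s}}}
\newcommand{\rp}{\rho^{\mathrm{p}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dsw}{\delta_{\mathrm{swap}}}
\newcommand{\dbl}{\delta_{\mathrm{block}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\sign}{sign}

\title{A Nonlinear Central Limit Theorem for Retraining, and the\\ Arcsine Law for the Linear Datamodeling Score of Stable Learners}
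\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Linear Datamodeling Score (LDS) is the rank correlation, over random training subsets, between attribution predictions and retrained model outputs. Recent work lowers its cost by assuming that this pair is jointly Gaussian and converting Pearson to Spearman correlation with the arcsine formula. We replace the assumption with an inequality. Suppose that queries are generated from a Gaussian latent vector, and that outputs and predictions are locally Lipschitz in this vector with gradients of polynomial growth. Then, for any learner, attribution method and fixed dataset, the expected Wasserstein distance of each projection of the standardised pair from a Gaussian is at most $C\epsilon$, and so is the expected per-query error of the arcsine formula. Here $C$ is universal, and $\epsilon$ measures how well the query averages and the smoothed input gradients concentrate over subsets. The dependence on $\epsilon$ is optimal, and no linearity in the query or the subset is needed. In particular, the pair is nearly Gaussian if exchanging any $\sqrt n$ of the $n$ training examples changes these gradients and averages by much less than the subset-to-subset standard deviation. The scale $\sqrt n$ cannot be lowered. We prove such stability bounds for convex risk minimisation, gradient descent and first-layer SGD, under regularity conditions and for any data with bounded second moments. Finally, as $\epsilon\to0$ and the number of queries grows, noise-free outputs on three subsets determine the query-averaged LDS.
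\end{abstract}

\section{Introduction}\label{sec:intro}

Training data attribution (TDA) methods predict how a model would behave had it been trained on other data. They are usually tested with the Linear Datamodeling Score (LDS) \citep{Ilyas2022,Park2023}. One retrains on random subsets $S$ and computes the Spearman correlation $\rs(q)$ between the prediction $G_q(S)$ and the seed-averaged output $F_q(S)$ at a query $q$. \citet{Vary2026} show how to reduce the number of retrainings that this takes. Their noise corrections are derived for the Pearson correlation $\rp(q)$, and they reach the LDS through
\begin{equation}\label{eq:arcsine}
\rs(q)=\frac6\pi\arcsin\frac{\rp(q)}2 ,
\end{equation}
which holds when $(G_q(S),F_q(S))$ is jointly Gaussian. They find \eqref{eq:arcsine} to be accurate in their experiments, and they adopt Gaussianity as their Assumption~2. It is not clear why it should hold. The prediction is a sum over $S$, but the output comes from a nonlinear training procedure. The classical limit theory of subsampling \citep{Wu1990} concerns asymptotically linear statistics, for which an additive predictor can be perfect. The LDS is of most interest when this fails.

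Our first result identifies a mechanism that does not require linearity. Let the query be generated from a Gaussian latent vector $u$, and call the gradient of the output in $u$ its \emph{saliency map}. We bound the distance of the retrained output from a Gaussian by the fluctuations, across subsets, of the query-averaged output and of distances between the smoothed saliency map and fixed vectors (Theorem~\ref{thm:clt}). The same kind of quantity bounds the error in \eqref{eq:arcsine}, on average over individual queries (Theorem~\ref{thm:arcsine}). The constants are universal and the bounds are of optimal order. Only first derivatives in $u$ appear, and the dependence on the subset is unrestricted.

Second, we show that ordinary notions of algorithmic stability control these fluctuations (Proposition~\ref{prop:criteria}). It is enough that saliency maps and query averages be insensitive to exchanging $\sqrt n$ training examples, and no smaller order of exchanges will do (Proposition~\ref{prop:sharp}). We prove explicit stability bounds for three families of learners, one of them a nonconvex network trained by SGD, without assuming that the training data are random (Proposition~\ref{prop:learners}).

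Finally, we address a second observation of \citet{Vary2026}: after averaging over queries and removing the finite-subset bias, a handful of subsets already gives a small error. We prove that, for stable pairs and noise-free outputs, their estimator is consistent with three subsets (Theorem~\ref{thm:three}).

The closest earlier results concern outputs that are linear in the query. That most Gaussian projections of a thin-shell vector are nearly normal goes back to \citet{Sudakov1978} and \citet{Diaconis1984}; see \citet{Bobkov2003} and \citet{Reeves2016} for quantitative forms. \citet{Jiang2019} treat inner products of log-concave vectors, and \citet{Zhang2026} give conditional Gaussian approximations for the linear scores of convex risk minimisers trained on random data. Theorem~\ref{thm:clt} extends the Sudakov phenomenon from random linear functions to random nonlinear functions. Second-order Poincar\'e inequalities \citep{Chatterjee2009,Nourdin2009} do cover nonlinear functions, but they involve the full Hessian. Our bounds need only the effect of the data on the saliency map, which is its mixed block.

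\section{Setup: Linear Datamodeling Score}\label{sec:setup}

Fix a training set $D$ of size $n$, and let $S$ be uniform among its subsets of size $s=\alpha n$, where $0<\alpha<1$. For a query $q$, let $F_q(S)$ be the retrained output averaged over training seeds, and let $G_q(S)$ be the TDA prediction.

\begin{definition}[Linear Datamodeling Score]
Let $\rp(q)$ be the correlation of $G_q(S)$ and $F_q(S)$ over $S$. Let $\rs(q)$ be their correlation after each is passed through its own distribution function. The population LDS is $\rs=\E_q\,\rs(q)$. A correlation is set to zero if either variance vanishes.
\end{definition}

\begin{assumption}[Latent Gaussian queries]\label{asm:latent}
The query is a function of $(z,u)$, where $u\sim\cN(0,I_d)$, and $z$, $u$ and $S$ are independent. For every $S$ and $z$, both $F_q(S)$ and $G_q(S)$ are locally Lipschitz in $u$, with gradients of at most polynomial growth.
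\end{assumption}

Data produced by a Lipschitz generative model are the standard example \citep{Seddik2020}. The variable $z$ is unrestricted and need not be observed. It can carry the label, the difficulty of the query, or anything else that makes queries differ in variance or LDS. We fix $z$ until Section~\ref{sec:three} and write $F(S,u)$, $G(S,u)$, $\rs(u)$ and $\rp(u)$. Gradients are in $u$ unless marked otherwise. We write $W_1$ for the Wasserstein distance, $\Phi$ for the standard normal distribution function, and $C$ for universal constants.

\subsection{Stability of Saliency Maps}

For a random vector $V=V(S)$, define the \emph{shell width}
\[
\sh(V)=\sup_{v\in\R^d}\sd_S\bigl(|V-v|\bigr).
\]
This can be far smaller than the typical size of $V-\E_SV$. A vector with $d$ independent coordinates $\pm d^{-1/2}$ has length one and shell width of order $d^{-1/2}$.

\begin{definition}[Stability index]\label{def:index}
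Let $\bar F(S)=\E_uF(S,u)$. For $t\in[0,1]$, define the smoothed saliency map
\[
V_t(S,u)=\E_{u'}\,(\nabla F)\bigl(S,\sqrt t\,u+\sqrt{1-t}\,u'\bigr),\qquad u'\sim\cN(0,I_d).
\]
The stability index and the subset-to-subset variance of $F$ are
\[
\delta(F)=\sd_S(\bar F)+\sup_{t\in[0,1]}\bigl(\E_u\sh(V_t(\cdot,u))^4\bigr)^{1/4},
\qquad
\sigma_F^2=\E_u\Var_SF(S,u).
\]
If $\sigma_G,\sigma_F>0$, the standardised pair and its index are
\[
H=\Bigl(\frac{G-\E_SG}{\sigma_G},\ \frac{F-\E_SF}{\sigma_F}\Bigr),\qquad
\epsilon=\sup_{|a|=1}\delta(a\cdot H).
\]
Otherwise we put $\epsilon=\infty$.
\end{definition}

The map $V_t$ is the SmoothGrad saliency of \citet{Smilkov2017}, taken in latent space. If $F(S,u)=\theta(S)\cdot u$, then $V_t=\theta(S)$, and a small index means that $\theta(S)$ has a thin shell and a small covariance matrix. These are the classical conditions for Gaussian projections.

\section{Gaussian Approximation of Retraining}\label{sec:results}

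We first bound the error of the Gaussian model in terms of the stability index. We then bound the index, in general and for specific learners. Last, we turn to the number of subsets that evaluation needs.

\subsection{The Central Limit Theorem and the Arcsine Law}

Both theorems in this subsection hold for $S$ drawn from any finite probability space. They concern the law over $S$ with the query held fixed, which is the law that defines the LDS.

\begin{theorem}[Central limit theorem for retraining]\label{thm:clt}
Under Assumption~\ref{asm:latent},
\begin{equation}\label{eq:clt}
\E_u\,W_1\Bigl(\Law_S\bigl(F(S,u)-\E_SF(S,u)\bigr),\ \cN(0,\sigma_F^2)\Bigr)\le C\,\delta(F).
\end{equation}
\end{theorem}

The bound does not involve $n$, $d$ or the size of $\nabla F$. The proof, in Appendix~\ref{app:clt}, reveals the query along a Brownian path. For each subset the conditional mean of the output is then a martingale whose speed is the length of the smoothed saliency map. If this length barely depends on the subset, all the martingales run on nearly the same clock. Martingale embeddings are used for other limit theorems by \citet{Eldan2020} and \citet{Jiang2019}, and smoothing by the remaining variance is an idea of \citet{Bolthausen1982} and \citet{Rollin2018}. We smooth by a remaining variance that is averaged over subsets but still depends on the query path. This choice is what keeps logarithms and gradient norms out of \eqref{eq:clt}.

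\begin{theorem}[Joint Gaussianity and the arcsine law]\label{thm:arcsine}
Suppose Assumption~\ref{asm:latent} holds and $\sigma_G,\sigma_F>0$. Let $\Sigma=\E_{S,u}HH^\top$, and let $\varrho$ be its off-diagonal entry. Then for every unit vector $a\in\R^2$,
\begin{equation}\label{eq:joint}
\E_u\,W_1\bigl(\Law_S(a\cdot H),\ \cN(0,a^\top\Sigma a)\bigr)\le C\epsilon .
\end{equation}
Moreover, $\E_u|\rp(u)-\varrho|\le C\epsilon$ and
\begin{equation}\label{eq:arcsine-bound}
\E_u\Bigl|\rs(u)-\frac6\pi\arcsin\frac{\rp(u)}2\Bigr|\le C\epsilon .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:arcsine}. No density is assumed and ties are allowed. Since the right side of \eqref{eq:arcsine} is Lipschitz in $\rp$, any estimator of Pearson LDS converts to an estimator of Spearman LDS at an additional mean error of $C\epsilon$. This applies in particular to the two-seed noise correction of \citet[Proposition~2]{Vary2026}.

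\subsection{Bounding the Stability Index}

\paragraph{Two criteria.}
For $i\in S$ and $j\notin S$, let $S^{ij}$ be $S$ with $i$ replaced by $j$. Let $\Lambda(S,u)$ be the matrix whose columns are $n^{-1/2}\bigl(\nabla F(S^{ij},u)-\nabla F(S,u)\bigr)$. Write $S\approx S'$ if $|S\setminus S'|\le\lceil\sqrt n\,\rceil$. Define
\begin{align*}
\dsw(F)&=\sd_S(\bar F)+\bigl(\E_{S,u}\|\Lambda(S,u)\|_\op^4\bigr)^{1/4},\\
\dbl(F)&=\max_{S\approx S'}|\bar F(S)-\bar F(S')|+\Bigl(\E_u\max_{S\approx S'}|\nabla F(S,u)-\nabla F(S',u)|^4\Bigr)^{1/4}.
\end{align*}
The first is small when different training examples move the saliency map in different directions. The second is small when no group of $\sqrt n$ examples moves it far. Both also ask that the query average be stable.

\begin{proposition}[Stability controls the index]\label{prop:criteria}
Under Assumption~\ref{asm:latent}, $\delta(F)\le\min\{\dsw(F),\dbl(F)\}$. If $\sigma_G,\sigma_F>0$, then
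\[
\epsilon\le\min\Bigl\{\frac{\dsw(G)}{\sigma_G}+\frac{\dsw(F)}{\sigma_F},\ \frac{\dbl(G)}{\sigma_G}+\frac{\dbl(F)}{\sigma_F}\Bigr\}.
\]
\end{proposition}

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $\alpha=1/2$ and let $n\to\infty$ through even integers.
\begin{enumerate}
\item[(a)] There is $c>0$ with the following property for every small enough $\lambda>0$. Some sequence of pairs has $\limsup\epsilon\le C\lambda$, while the left side of \eqref{eq:arcsine-bound} has $\liminf\ge c\lambda$. Some sequence of outputs has $\limsup\delta(F)\le C\lambda$, while the left side of \eqref{eq:clt} has $\liminf\ge c\lambda$.
\item[(b)] There is a sequence of outputs with $\bar F=0$ and $\sigma_F$ bounded away from zero, such that exchanging any $o(\sqrt n)$ examples changes $\nabla F$ by $o(1)$ uniformly, but the left side of \eqref{eq:clt} stays bounded away from zero.
\end{enumerate}
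\end{proposition}

Both propositions are proved in Appendix~\ref{app:stability}.

\paragraph{Stable learners.}
Let the query have input $x=T(u)\in\R^p$, where $T$ is $1$-Lipschitz and $|\E x|\le1$. Let the training inputs be any vectors satisfying
\begin{equation}\label{eq:data}
\sum_{i\in D}x_ix_i^\top\preceq L^2s\,I .
\end{equation}
They need not be random or related to the queries. Each example has a $1$-Lipschitz loss $\ell_i:\R\to\R$, which absorbs its label. Inputs may be feature vectors, so the linear models below include linearised networks.

\begin{proposition}[Three stable learners]\label{prop:learners}
In this setting, the following bounds hold with a constant $C'$ that depends only on $\alpha$, $L$, and the parameter $\mu$ or $t_0$ below.
\begin{enumerate}
\item[(i)] \emph{Convex risk minimisation.} Let $\theta(S)$ minimise $s^{-1}\sum_{i\in S}\ell_i(\theta\cdot x_i)+\Omega(\theta)$, where the $\ell_i$ are convex and $\Omega$ is $\mu$-strongly convex. Neither need be smooth. Then $F=\theta(S)\cdot x$ has $\dbl(F)\le C'n^{-1/4}$.
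\item[(ii)] \emph{Gradient descent.} Suppose $|\ell_i''|,|\ell_i'''|\le1$. Obtain $\theta(S)$ from a fixed starting point by at most $t_0/\nu$ gradient steps of size $\nu$ on $s^{-1}\sum_{i\in S}\ell_i(\theta\cdot x_i)$. Then $F=\theta(S)\cdot x$ has $\dsw(F)\le C'n^{-1/2}$.
\item[(iii)] \emph{SGD on the first layer of a network.} Let the model be $\Psi(Wx)$, where $\Psi\in C^2(\R^m)$ is fixed, $|\nabla\Psi|\le1$ and $\|\nabla^2\Psi\|_\op\le\gamma\le1$. Suppose $|\ell_i''|\le1$, and initialise at a random $W_0$ with $\E\|W_0\|_\op^2\le\omega^2$. Run at most $t_0s/\nu$ steps of single-example SGD, sampling from $S$ with replacement, with step size $\nu/s$ and $\nu\le1$. Then the seed average $F=\E\,\Psi(Wx)$ has
\[
\dbl(F)\le C'n^{-1/4}\bigl(1+\gamma(1+\omega)\sqrt p\,\bigr).
\]
\end{enumerate}
In each case, write $f$ for the model. The same bound holds for every prediction
\begin{equation}\label{eq:tda}
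G=\frac1s\sum_{i\in S}\bigl\langle\nabla_{\mathrm{par}}f(x),\ P\,\nabla_{\mathrm{par}}\ell_i(f(x_i))\bigr\rangle,\qquad\|P\|_\op\le L .
\end{equation}
Here the (sub)gradients are taken in the parameters at a fixed reference model, which in (iii) must satisfy $\|W_*\|_\op\le L(1+\omega)$.
\end{proposition}

The proof is in Appendix~\ref{app:learners}. Damped influence functions have the form \eqref{eq:tda}. Averages over checkpoints or ensemble members obey the same bounds, because $\dsw$ and $\dbl$ are seminorms. For a two-layer network, take $\Psi(y)=m^{-1/2}\sum_ja_j\phi(y_j)$ with $|a_j|,|\phi'|,|\phi''|\le1$, and let $W_0$ have independent $\cN(0,1/p)$ entries. The bound in (iii) is then $C'n^{-1/4}(1+\sqrt{p/m})$.

These bounds are absolute. They make $\epsilon$ small when $\sigma_F$ and $\sigma_G$ are of larger order, and this can happen while the output is far from additive. In (i), take $x=u$, $n=2p$, $s=p$, two copies of each input $\sqrt p\,e_j$, the loss $(1-y)_+$ and $\Omega=|\theta|^2/2$. With $\chi_i=\pm1$ indicating membership in $S$,
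\[
\sqrt p\,\theta_j=\tfrac34+\tfrac14(\chi_{2j-1}+\chi_{2j})-\tfrac14\chi_{2j-1}\chi_{2j}.
\]
Thus $\sigma_F^2\to3/16$. The last term carries a third of this variance. It is unchanged by complementing $S$, so it is uncorrelated with every additive predictor.

\subsection{Evaluation with Three Subsets}\label{sec:three}

We now let $z$ vary, so that queries can differ widely in their LDS. Draw subsets $S_1,\dots,S_M$ and queries $q_1,\dots,q_Q$ independently, and set
\[
\hat\rho_M=\frac1Q\sum_{b=1}^Q\frac{3}{M(M-1)(M-2)}\sum_{i,j,l\ \mathrm{distinct}}
\sign\bigl(G_{q_b}(S_i)-G_{q_b}(S_j)\bigr)\sign\bigl(F_{q_b}(S_i)-F_{q_b}(S_l)\bigr).
\]
In the absence of ties, this is the unbiased estimator of \citet{Hoeffding1948} that \citet{Vary2026} use to remove finite-subset bias. All queries share the same $M$ subsets, so in general averaging over queries need not reduce its variance. Under stability it does.

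\begin{theorem}[Three subsets]\label{thm:three}
Under Assumption~\ref{asm:latent}, let $\bar\epsilon=\E_z\min\{\epsilon(z),1\}$. For every $M\ge3$,
\[
\E|\hat\rho_M-\rs|\le C\bigl(\bar\epsilon^{\,1/3}+Q^{-1/2}\bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:three}. The estimator uses the noise-free outputs $F_q(S_i)$, so the theorem counts subsets and not seeds. We do not claim that the exponent $1/3$ is optimal.

\section{Discussion}

For queries with a Gaussian latent vector, one quantity controls the Gaussianity of retrained outputs, the accuracy of the arcsine formula, and the benefit of averaging over queries. It depends on how saliency maps and query averages respond to the training data, and it can be small when attribution is far from exact. We have not shown that it is small for the ResNet, BERT and GPT-2 models of \citet{Vary2026}. Our network bound covers one trained layer and a bounded training time, and discrete text queries fall outside Assumption~\ref{asm:latent}.

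\appendix

\section{Proofs of the Gaussian approximation bounds}

\paragraph{Conventions.}
Here $S$ ranges over any finite probability space. Put $h=F-\E_SF$ and $\sigma=\sigma_F$. Centring does not change the index. Let $\delta$ be any positive number with $\delta\ge\delta(F)$; a zero index is handled by letting $\delta\downarrow0$. We treat $\epsilon$ in the same way. The letter $Z$ denotes an independent standard Gaussian.

We use the Gaussian Poincar\'e inequality $\Var\zeta(u)\le\E|\nabla\zeta|^2$ and two elementary facts:
\begin{equation}\label{eq:facts}
\|\zeta-\E\zeta\|_4\le\sqrt5\,\|\nabla\zeta\|_4,\qquad\quad
\E\bigl(Y-\|Y\|_2\bigr)^2\le2\Var Y\quad\text{for }Y\ge0 .
\end{equation}
For the first, apply Poincar\'e to $\zeta-\E\zeta$ and to its square. With $y=\|\zeta-\E\zeta\|_4^2$ and $b=\|\nabla\zeta\|_4$, this gives $y^2\le4b^2y+b^4$, so $y\le5b^2$. For the second, the left side equals $2\|Y\|_2(\|Y\|_2-\E Y)$, which is at most $2(\|Y\|_2^2-(\E Y)^2)$.

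\paragraph{Revealing the query.}
Let $(B_t)_{t\le1}$ be a standard Brownian motion in $\R^d$ with filtration $(\cF_t)$, and take $u=B_1$. For each fixed $S$, set
\[
X_t=\E[h(S,B_1)\mid\cF_t],\qquad V_t=\E[\nabla h(S,B_1)\mid\cF_t].
\]
These are smooth functions of $(t,B_t)$ for $t<1$, and It\^o's formula gives $dX_t=V_t\cdot dB_t$. Up to centring in $S$, the vector $V_t$ has the law of the smoothed saliency map in Definition~\ref{def:index}. Also $\E_SX_0^2\le\delta^2$. Define
\[
A_t=\E_S|V_t|^2,\qquad w_t=\sh(V_t),\qquad\kappa(u)=\sh(\nabla h(\cdot,u)),\qquad k_t^2=\E[\kappa(B_1)^2\mid\cF_t].
\]
None of these depends on $S$, and $\|w_t\|_4$, $\|\kappa\|_4$ and $\|k_t\|_4$ are at most $\delta$. By \eqref{eq:facts} and Cauchy--Schwarz,
\begin{equation}\label{eq:speed}
\E_S\bigl||V_t|^2-A_t\bigr|\le3w_t\sqrt{A_t}.
\end{equation}
For a unit vector $e$, we have $|V+\lambda e|-\lambda\to e\cdot V$ as $\lambda\to\infty$. Hence $\E_S(e\cdot\nabla h)^2\le\kappa^2$. Jensen's inequality and duality then give, for every function $\beta$ of $S$,
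\begin{equation}\label{eq:cov}
\E_S(e\cdot V_t)^2\le k_t^2,\qquad|\E_S[\beta V_t]|\le k_t(\E_S\beta^2)^{1/2},\qquad|\E_S[\beta\nabla h]|\le\kappa\,(\E_S\beta^2)^{1/2}.
\end{equation}

Let $\varsigma(u)^2=\E_Sh(S,u)^2$, and define the regularised remaining variance
\begin{equation}\label{eq:r}
r_t^2=\delta^2+\E_S\Var\bigl(h(S,B_1)\mid\cF_t\bigr)=\delta^2+\E[\varsigma(B_1)^2\mid\cF_t]-\E_SX_t^2 .
\end{equation}
Then $r_t\ge\delta=r_1$ and $r_0^2=\delta^2+\sigma_0^2$, where $\sigma_0^2=\sigma^2-\E_SX_0^2=\int_0^1\E A_t\,dt$. It\^o's formula gives
\begin{equation}\label{eq:dr}
d(r_t^2)=-A_t\,dt+J_t\cdot dB_t,\qquad J_t=2\,\E_S\E[(h-X_t)\nabla h\mid\cF_t],\qquad|J_t|\le2r_tk_t .
\end{equation}
The last bound is Cauchy--Schwarz applied to $e\cdot J_t$. Note that $J_t$ is the gradient of $r_t^2$ as a function of $B_t$.

\begin{lemma}\label{lem:clock}
With this notation:
\begin{enumerate}
\item[(a)] $\|\varsigma-\sigma\|_4\le4\delta$.
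\item[(b)] $\E\bigl|\int_0^1|V_t|^2dt-\sigma^2\bigr|\le C\delta(\sigma+\delta)$, where the expectation is over both $S$ and $B$.
\item[(c)] If $\sigma\ge2\delta$, then $\E\int_0^1A_t\,r_t^{-1}dt\le C\sigma$ and $\int_0^1\|r_t^{-1}\|_2\,dt\le C/\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:cov}, $|\nabla\varsigma|\le\kappa$ almost everywhere. So $\|\varsigma-\E\varsigma\|_4\le\sqrt5\,\delta$ and $(\sigma-\E\varsigma)^2\le\Var\varsigma\le\delta^2$.

(b) By \eqref{eq:dr}, $\int_0^1A_t\,dt=\sigma_0^2+\int_0^1J_t\cdot dB_t$. By \eqref{eq:r} and (a), $\|r_t\|_4\le\sigma+5\delta$. The stochastic integral therefore has $L^2$ norm at most $2\delta(\sigma+5\delta)$. By \eqref{eq:speed} and Cauchy--Schwarz, $\E\int_0^1\bigl||V_t|^2-A_t\bigr|dt\le3\delta\sigma$. Finally, $|\sigma_0^2-\sigma^2|\le\delta^2$.

(c) From \eqref{eq:dr},
\[
dr_t=-\frac{A_t}{2r_t}\,dt-\frac{|J_t|^2}{8r_t^3}\,dt+\frac{J_t}{2r_t}\cdot dB_t .
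\]
The last term is a martingale, since its integrand has length at most $k_t$. Taking expectations gives $\E\int_0^1A_tr_t^{-1}dt\le2r_0\le3\sigma$.

Next let $\bar r_t=\|r_t\|_2$. Since $V_t$ is a martingale, $\E A_t$ is nondecreasing. Therefore
\[
\bar r_t^{\,2}\ge\int_t^1\E A_{t'}\,dt'\ge(1-t)\sigma_0^2\ge(1-t)\sigma^2/4 .
\]
As a function of $B_t$, the variable $r_t$ has gradient of length at most $k_t$. Poincar\'e and \eqref{eq:facts} give $\|r_t-\bar r_t\|_2\le\sqrt2\,\delta$. Because $r_t\ge\delta$, we have $\bar r_t/r_t\le1+|r_t-\bar r_t|/\delta$. Hence $\|r_t^{-1}\|_2\le3/\bar r_t\le6/(\sigma\sqrt{1-t})$, and integrating in $t$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}\label{app:clt}

\begin{proof}
The left side of \eqref{eq:clt} is at most $2\sigma$, so we may assume $\sigma\ge2\delta$. For $x\in\R$, let $\psi(m,v)=\Phi((x-m)/\sqrt v)$. Write primes for derivatives in $m$, so that $\partial_v\psi=\psi''/2$. Define
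\[
\Pi_t(x)=\E_S\,\psi(X_t,r_t^2).
\]
Then $\Pi_1$ is the distribution function of $h(S,u)+\delta Z$ given $u$, and $\Pi_0$ is that of $X_0+r_0Z$. The first law is within $\delta$ of $\Law_Sh(S,u)$ in $W_1$. The second is within $2\delta$ of $\cN(0,\sigma^2)$, because $\E_S|X_0|\le\delta$ and $|r_0^2-\sigma^2|\le\delta^2$. The distance $W_1$ equals the $L^1$ distance between distribution functions, so it suffices to prove
\begin{equation}\label{eq:goal}
\int_\R\E|\Pi_1(x)-\Pi_0(x)|\,dx\le C\delta .
\end{equation}
By It\^o's formula and \eqref{eq:dr}, $d\Pi_t(x)=D_t(x)\,dt+N_t(x)\cdot dB_t$, where
\begin{align*}
D_t&=\E_S\Bigl[\tfrac12\psi''\,(|V_t|^2-A_t)+\tfrac12\psi'''\,V_t\cdot J_t+\tfrac18\psi''''\,|J_t|^2\Bigr],\\
N_t&=\E_S[\psi'V_t]+\tfrac12\E_S[\psi'']\,J_t .
\end{align*}
All derivatives are evaluated at $(X_t,r_t^2)$.

\emph{The drift.} By scaling, $\int|\psi^{(j)}|\,dx\le Cr_t^{1-j}$ for $j=2,3,4$. By \eqref{eq:cov} and \eqref{eq:dr}, $\E_S|V_t\cdot J_t|\le2r_tk_t^2$ and $|J_t|^2\le4r_t^2k_t^2$. Together with \eqref{eq:speed}, this gives
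\[
\int_\R|D_t(x)|\,dx\le C\,\frac{w_t\sqrt{A_t}+k_t^2}{r_t}.
\]
We have $\E[k_t^2/r_t]\le\delta$. Also $\E[w_t^2/r_t]\le\delta^2\|r_t^{-1}\|_2$, so Lemma~\ref{lem:clock}(c) yields
\[
\E\int_0^1\frac{w_t\sqrt{A_t}}{r_t}\,dt
\le\Bigl(\E\int_0^1\frac{A_t}{r_t}\,dt\Bigr)^{1/2}\Bigl(\delta^2\int_0^1\|r_t^{-1}\|_2\,dt\Bigr)^{1/2}\le C\delta .
\]
The drift thus contributes at most $C\delta$ to \eqref{eq:goal}.

\emph{The martingale.} By \eqref{eq:cov} and \eqref{eq:dr}, $|N_t|^2\le2k_t^2\,\E_S[(\psi')^2+r_t^2(\psi'')^2]$. Substituting $x=X_t+r_ty$ gives
\[
\int_\R(\sigma^2+x^2)|N_t(x)|^2dx
\le C\,\frac{k_t^2}{r_t}\bigl(\sigma^2+\E_SX_t^2+r_t^2\bigr)
\le C\,\frac{k_t^2}{r_t}\Bigl(\sigma^2+\E[(\varsigma-\sigma)^2\mid\cF_t]\Bigr),
\]
where the second step uses \eqref{eq:r} and $\delta\le\sigma$. By Lemma~\ref{lem:clock}(a) and $r_t\ge\delta$, the expectation of the right side is at most $C\sigma^2\delta^2\|r_t^{-1}\|_2+C\delta^3$. By Lemma~\ref{lem:clock}(c), its integral over $t$ is at most $C\sigma\delta^2$. The It\^o isometry and Cauchy--Schwarz in $x$ now give
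\[
\int_\R\E\Bigl|\int_0^1N_t(x)\cdot dB_t\Bigr|\,dx
\le\Bigl(\int_\R\frac{dx}{\sigma^2+x^2}\Bigr)^{1/2}(C\sigma\delta^2)^{1/2}\le C\delta .
\]
This proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:arcsine}}\label{app:arcsine}

We need one bivariate estimate. It is stated with the subset held fixed, because Theorem~\ref{thm:three} uses it in that form. For $0<\eta\le1$, put
\[
\phi_\eta(y)=\Phi(y_1/\eta)\,\Phi(y_2/\eta),\qquad c_\eta(\varrho)=\frac14+\frac1{2\pi}\arcsin\frac{\varrho}{1+\eta^2}.
\]

\begin{lemma}\label{lem:pair}
In the setting of Theorem~\ref{thm:arcsine}, $\ \E_S\bigl|\E_u\phi_\eta(H)-c_\eta(\varrho)\bigr|\le C\epsilon/\eta^2$.
\end{lemma}

\begin{proof}
We may assume $\epsilon\le1$. Let $X_t=\E[H(S,B_1)\mid\cF_t]\in\R^2$, and let $\Gamma_t$ be its quadratic variation matrix. Apply Lemma~\ref{lem:clock}(b) to $a\cdot H$ for $a=e_1$, $e_2$ and $(e_1+e_2)/\sqrt2$. Polarisation gives $\E\|\Gamma_1-\Sigma\|_\op\le C\epsilon$. Also $\E_S|X_0|\le2\epsilon$.

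For a positive definite matrix $K$, let $\Theta(m,K)=\mathbb P(K^{1/2}Z\le m)$, with the inequality read coordinatewise. Its derivative in $K$ in direction $K'$ is $\frac12\operatorname{tr}(K'\nabla_m^2\Theta)$. If $K\succeq\eta^2I/2$, then $\Theta(\cdot,K)$ is a bounded function convolved with $\cN(0,\eta^2I/2)$. Its first two derivatives in $m$ are then at most $C/\eta^2$.

Set $K_t=\eta^2I+\Sigma-\Gamma_t$, which decreases in $t$. Let $\tau$ be the first time its smallest eigenvalue equals $\eta^2/2$, or $\tau=1$ if there is no such time. The second-order terms in It\^o's formula cancel, so for each $S$ the process $\Theta(X_{t\wedge\tau},K_{t\wedge\tau})$ is a bounded martingale.

Its initial value is within $C|X_0|/\eta^2$ of $\Theta(0,\eta^2I+\Sigma)$. By the Gaussian orthant formula, the latter equals $c_\eta(\varrho)$. If $\|\Gamma_1-\Sigma\|_\op<\eta^2/2$, then $\tau=1$, and the final value is within $C\|\Gamma_1-\Sigma\|_\op/\eta^2$ of $\Theta(H,\eta^2I)=\phi_\eta(H)$. Otherwise the same bound holds because both values lie in $[0,1]$. Take the expectation over $B$, then the absolute value, then the expectation over $S$.
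\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arcsine}]
Inequality \eqref{eq:joint} is Theorem~\ref{thm:clt} for $a\cdot H$. For the other claims we may assume $\epsilon\le1$. Lemma~\ref{lem:clock}(a) and polarisation give $\E_u\|\Cov_SH-\Sigma\|_\op\le C\epsilon$. The correlation is bounded, and it is a Lipschitz function of the covariance matrix near $\Sigma$, whose diagonal entries are one. Hence $\E_u|\rp(u)-\varrho|\le C\epsilon$.

Write $H=(h_1,h_2)$, and let $d_j(u)=W_1(\Law_Sh_j,\cN(0,1))$. Put
\[
e(u)=d_1(u)+d_2(u)+\bigl|\E_S\phi_1(H)-c_1(\varrho)\bigr| .
\]
By \eqref{eq:cov} and Poincar\'e, $u\mapsto\E_S\phi_1(H)$ has standard deviation at most $C\epsilon$. By Lemma~\ref{lem:pair}, its mean is within $C\epsilon$ of $c_1(\varrho)$. With \eqref{eq:joint}, this gives $\E_ue(u)\le C\epsilon$.

Fix $u$. Let $U_j$ be $h_j$ passed through its distribution function over $S$, and let $\mathsf Q_j$ be its quantile function. Each atom $y$ of $h_j$ corresponds to an interval $I$ on which $\mathsf Q_j=y$, and on this atom $U_j$ is an endpoint of $I$. For any real $b$, the average of $|v-b|$ over $v\in I$ is at least $|I|/4$. The average of $|U_j-v|$ is $|I|/2$. So $|U_j-b|$ is at most three times the former average. Taking $b=\Phi(y)$ and summing over atoms,
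\[
\E_S|U_j-\Phi(h_j)|\le3\int_0^1|v-\Phi(\mathsf Q_j(v))|\,dv\le3\int_0^1|\Phi^{-1}(v)-\mathsf Q_j(v)|\,dv=3d_j(u).
\]
Since $\Phi$ and $\Phi^2$ are Lipschitz, the moments $\E_SU_j$, $\E_SU_j^2$ and $\E_SU_1U_2$ are within $Ce(u)$ of $1/2$, $1/3$ and $c_1(\varrho)$. If $e(u)$ is below a small universal constant, the correlation $\rs(u)$ of $U_1$ and $U_2$ is therefore within $Ce(u)$ of
\[
12\bigl(c_1(\varrho)-\tfrac14\bigr)=\frac6\pi\arcsin\frac\varrho2 .
\]
For larger $e(u)$ this bound is trivial. Thus
\begin{equation}\label{eq:rs-const}
\E_u\Bigl|\rs(u)-\frac6\pi\arcsin\frac\varrho2\Bigr|\le C\epsilon .
\end{equation}
Combining this with the bound on $\rp(u)-\varrho$ proves \eqref{eq:arcsine-bound}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:three}}\label{app:three}

\begin{proof}
Given the subsets, $\hat\rho_M$ is an average of $Q$ independent terms in $[-3,3]$. Replacing it by its expectation over queries costs at most $3Q^{-1/2}$. By the triangle inequality over triples and over $z$, and then Jensen's inequality, it suffices to treat one triple and one $z$ with $\epsilon\le1$. That is, we must show
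\begin{equation}\label{eq:triple}
\E_{S_1,S_2,S_3}\bigl|3\,\E_u[\sign(h_1')\sign(h_2')]-\E_u\rs(u)\bigr|\le C\epsilon^{1/3},
\end{equation}
where, with $H=(h_1,h_2)$,
\[
H'=(h_1',h_2')=\tfrac1{\sqrt2}\bigl(h_1(S_1,u)-h_1(S_2,u),\ h_2(S_1,u)-h_2(S_3,u)\bigr).
\]
This is a standardised pair on the space of triples, with correlation $\varrho/2$. For independent vectors, the Efron--Stein inequality gives $\sh(V+V')^2\le\sh(V)^2+\sh(V')^2$. Each $a\cdot H'$ is a sum of three terms that depend on different subsets, so $H'$ has index at most $3\epsilon$.

Let $g_\eta(y)=2\Phi(y/\eta)-1$. Then $g_\eta(y_1)g_\eta(y_2)=2\phi_\eta(y)+2\phi_\eta(-y)-1$. Lemma~\ref{lem:pair}, applied to $H'$ and $-H'$, gives
\[
\E_{S_1,S_2,S_3}\Bigl|\E_u[g_\eta(h_1')g_\eta(h_2')]-\frac2\pi\arcsin\frac{\varrho}{2(1+\eta^2)}\Bigr|\le C\epsilon/\eta^2 .
\]
Next, $|\sign(y)-g_\eta(y)|\le2\Phi(-|y|/\eta)$. The right side is $\eta^{-1}$-Lipschitz and has standard Gaussian mean at most $C\eta$. By Theorem~\ref{thm:clt}, its mean at $y=h_j'$ is at most $C(\eta+\epsilon/\eta)$. With \eqref{eq:rs-const}, the left side of \eqref{eq:triple} is at most $C(\eta+\epsilon/\eta^2)$. Choose $\eta=\epsilon^{1/3}$.
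\end{proof}

\section{Proofs of the stability bounds}\label{app:stability}

The graph on $s$-element subsets whose edges are single exchanges has Laplacian spectral gap $n$ \citep{Diaconis1987}. That is, for every function $g$,
\begin{equation}\label{eq:slice}
\Var_Sg\le\frac1{2n}\,\E_S\sum_{i\in S,\,j\notin S}\bigl(g(S)-g(S^{ij})\bigr)^2=\frac1n\,\E_S\sum_{i\in S,\,j\notin S}\bigl(g(S)-g(S^{ij})\bigr)_+^2 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:criteria}}

\begin{proof}
Write $V_t(S)=\E[\nabla F(S,B_1)\mid\cF_t]$, fix $v$, and let $g(S)=|V_t(S)-v|$.

\emph{Single exchanges.} Let $e_S$ be a subgradient of the Euclidean norm at $V_t(S)-v$, so that $|e_S|\le1$. By convexity, $g(S)-g(S^{ij})\le e_S\cdot(V_t(S)-V_t(S^{ij}))$. Hence \eqref{eq:slice} gives
\[
\sh(V_t)^2\le\E_S\bigl\|\E[\Lambda(S,B_1)\mid\cF_t]\bigr\|_\op^2 .
\]
Squaring and applying Jensen's inequality proves $\delta(F)\le\dsw(F)$.

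\emph{Blocks.} Let $k=\lceil\sqrt n\,\rceil$. We claim that if a function $g$ changes by at most $b$ whenever $S\approx S'$, then $\sd_Sg\le b$. Following a shortest path gives $|g(S)-g(S')|\le b(1+|S\setminus S'|/k)$ for all pairs. So
\[
\tilde g(S)=\min_{S'}\bigl\{g(S')+b\,|S\setminus S'|/k\bigr\}
\]
satisfies $g-b\le\tilde g\le g$, and it changes by at most $b/k$ in one exchange. By \eqref{eq:slice}, $\Var_S\tilde g\le s(n-s)b^2/(2nk^2)\le b^2/8$. Therefore $\sd_Sg\le b/2+b/\sqrt8\le b$.

Apply the claim to $\bar F$. Then apply it to $|V_t-v|$, with
\[
b=\E\bigl[\max_{S\approx S'}|\nabla F(S,B_1)-\nabla F(S',B_1)|\bigm|\cF_t\bigr].
\]
Jensen's inequality gives $\delta(F)\le\dbl(F)$. Both $\dsw$ and $\dbl$ are seminorms that vanish on functions of $u$ alone, which gives the bound on $\epsilon$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
Let $\chi\in\{\pm1\}^n$ indicate membership in $S$. Write $u=(u_1,u_2)\in\R^n\times\R^n$, and put $Y_j=\chi\cdot u_j/\sqrt n$. Then $\dbl(Y_j)\le Cn^{-1/4}$. By \eqref{eq:joint}, Lemma~\ref{lem:clock}(a) and the Cram\'er--Wold device, the law of $(Y_1,Y_2)$ over $S$ converges to that of independent standard normals $(Z_1,Z_2)$. The convergence is in probability over $u$ and includes second moments.

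(a) The functions $y$ and $\Phi(y)-\frac12$ are linearly independent. So we can fix a smooth, compactly supported $b$ with $\E[Zb(Z)]=0$ and $\E[(\Phi(Z)-\frac12)b(Z)]\ne0$. The function $b(Y_1)$ has bounded gradient, and its query average does not depend on $S$. Thus $\dbl(b(Y_1))\le C$.

Take $G=Y_1$ and $F=Y_2+\lambda b(Y_1)$. For small $\lambda$, we have $\sigma_G=1$ and $\sigma_F\ge1/2$, so $\limsup\epsilon\le C\lambda$. The choice of $b$ gives $\rp(u)\to0$. Spearman correlation is continuous under weak convergence to a law with continuous marginals. Hence $\rs(u)$ converges to the Spearman correlation of $(Z_1,Z_2+\lambda b(Z_1))$. With $Z_1'$ an independent copy of $Z_1$, this equals
\[
12\,\E\Bigl[\bigl(\Phi(Z_1)-\tfrac12\bigr)\,\Phi\Bigl(\lambda\,\frac{b(Z_1)-b(Z_1')}{\sqrt2}\Bigr)\Bigr]
=\frac{6\lambda}{\sqrt\pi}\,\E\bigl[(\Phi(Z)-\tfrac12)b(Z)\bigr]+O(\lambda^2).
\]
This proves the first claim.

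For the second, take $F=Y_1+\lambda b(Y_1)$. Then $\limsup\delta(F)\le C\lambda$, and the law of $F$ over $S$ approaches that of $Z+\lambda b(Z)$ in $W_1$. For small $\lambda$, the map $y\mapsto y+\lambda b(y)$ is increasing, so the optimal coupling with any Gaussian is through $Z$. The distance of this law from every Gaussian is therefore at least $\lambda\min_{c_0,c_1}\E|b(Z)-c_0-c_1Z|$. The minimum is positive because $b$ is not affine.

(b) Let $U=n^{-1/2}\sum_{i\le n/2}\chi_i$ and $F=Y_1\cos U$. Then $\bar F=0$, and $\E_SF=0$ by the symmetry $\chi\mapsto-\chi$. Exchanging $k$ examples changes $\nabla F$ by at most $2k/\sqrt n+\sqrt{8k/n}$. Averaged over $u$, the law of $F$ is exactly that of $Z\cos U$. By the hypergeometric central limit theorem, $U$ converges in law to $\cN(0,1/4)$. So $\sigma_F$ has a positive limit, and $Z\cos U$ converges to a nondegenerate scale mixture of normals, which is not Gaussian. By convexity of $W_1$, the left side of \eqref{eq:clt} is at least $W_1(\Law(Z\cos U),\cN(0,\sigma_F^2))$, and this stays bounded away from zero.
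\end{proof}

\subsection{Proof of Proposition~\ref{prop:learners}}\label{app:learners}

Parts (i) and (iii) adapt the arguments of \citet{Bousquet2002} and \citet{Hardt2016} to groups of examples.

\begin{proof}
By \eqref{eq:data}, $|x_i|^2\le L^2s$. For any matrix or row vector $\Delta$ and any set $I\subset D$,
\begin{equation}\label{eq:frame}
\sum_{i\in D}|\Delta x_i|^2\le L^2s\|\Delta\|_F^2,\qquad\sum_{i\in I}|\Delta x_i|\le L\sqrt{s|I|}\,\|\Delta\|_F .
\end{equation}
Poincar\'e and \eqref{eq:facts} give $\E xx^\top\preceq2I$ and $(\E|x|^4)^{1/4}\le C\sqrt p$. Since $T$ is $1$-Lipschitz, it suffices to bound gradients in $x$. Write $k=|S\setminus S'|$. When $S\approx S'$, we have $\sqrt{k/s}\le C'n^{-1/4}$.

(i) Let $\Delta=\theta(S)-\theta(S')$. Adding the strong convexity inequalities for the two objectives and using \eqref{eq:frame},
\[
\mu|\Delta|^2\le\frac1s\sum_{i\in S\triangle S'}|\Delta\cdot x_i|\le L\sqrt{2k/s}\,|\Delta| .
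\]
Both $\nabla F$ and $\bar F$ change by at most $|\Delta|$, which proves (i).

(ii) Fix $S$. For each exchange $c=(i,j)$, let $\Delta_c$ be the difference between the current iterates for $S^{ij}$ and for $S$. One step subtracts from $\Delta_c$ the vector
\[
\frac\nu s\sum_{l\in S}\bigl[\ell_l'(\theta\cdot x_l+\Delta_c\cdot x_l)-\ell_l'(\theta\cdot x_l)\bigr]x_l+\frac\nu s\,b_c .
\]
Here $\theta$ is the iterate for $S$, and $b_c$ is a combination of $x_i$ and $x_j$ with coefficients in $[-1,1]$. Thus $|\Delta_c|$ grows to at most $(1+\nu L^2)|\Delta_c|+2\nu L/\sqrt s$. It follows that $|\Delta_c|\le C'/\sqrt s$ throughout training.

Let $\mathbf D$ and $\mathbf b$ have columns $\Delta_c$ and $b_c$. Let $\mathbf X$ have rows $x_l^\top$ for $l\in S$, and put $\mathbf Y=\mathbf X\mathbf D$. By Taylor's theorem, one step subtracts from $\mathbf D$ the matrix
\[
\frac\nu s\,\mathbf X^\top\bigl(\operatorname{diag}(\ell_l''(\theta\cdot x_l))\,\mathbf Y+\mathbf E\bigr)+\frac\nu s\,\mathbf b,\qquad|\mathbf E_{lc}|\le\mathbf Y_{lc}^2/2 .
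\]
The absolute column sums of $\mathbf E$ are at most $|\mathbf X\Delta_c|^2\le C'$. Its absolute row sums are at most $\|\mathbf Y\|_\op^2$. The Schur test gives $\|\mathbf E\|_\op\le C'\|\mathbf Y\|_\op$. Each index occurs in at most $n$ exchanges, so \eqref{eq:data} gives $\|\mathbf b\|_\op^2\le2nL^2s$. Also $\|\mathbf X\|_\op\le L\sqrt s$.

Hence $\|\mathbf D\|_\op$ grows in one step to at most $(1+C'\nu)\|\mathbf D\|_\op+C'\nu$, and it stays below $C'$. Finally, $\|\Lambda\|_\op\le n^{-1/2}\|\mathbf D\|_\op$, and \eqref{eq:slice} bounds $\sd_S\bar F$ by $C'n^{-1/2}$. This proves (ii).

(iii) A step on example $i$ subtracts $\frac\nu s\,g_i(Wx_i)x_i^\top$ from $W$, where $g_i(y)=\ell_i'(\Psi(y))\nabla\Psi(y)$. This map is $2$-Lipschitz and has length at most one. Couple the runs on $S$ and $S'$ through the same $W_0$ and a bijection $i\mapsto i'$ that fixes $S\cap S'$. Let $\Delta=W-W'$ and $\Xi=g_i(Wx_i)x_i^\top-g_{i'}(W'x_{i'})x_{i'}^\top$. Conditionally on the past, \eqref{eq:frame} gives
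\[
|\E\langle\Delta,\Xi\rangle|\le2L^2\|\Delta\|_F^2+L\sqrt{2k/s}\,\|\Delta\|_F,\qquad
\E\|\Xi\|_F^2\le4L^4s\|\Delta\|_F^2+4L^2k .
\]
So one step increases $\E\|\Delta\|_F^2$ by at most $(C'\nu/s)(\E\|\Delta\|_F^2+k/s)$. At the end of training, $\E\|\Delta\|_F^2\le C'k/s$.

For $W-W_0$, the two corresponding bounds are $L\|W-W_0\|_F$ and $L^2s$. The same recursion gives $\E\|W-W_0\|_F^2\le C'$, and hence $\E\|W\|_\op^2\le C'(1+\omega)^2$. Now
\[
\bigl|W^\top\nabla\Psi(Wx)-W'^\top\nabla\Psi(W'x)\bigr|\le\|\Delta\|_\op\bigl(1+\gamma\|W\|_\op|x|\bigr),\qquad
\E_u|\Psi(Wx)-\Psi(W'x)|\le\sqrt2\,\|\Delta\|_F .
\]
Average over the seed using Cauchy--Schwarz. The resulting bound is uniform over $S\approx S'$, and taking its $L^4$ norm in $u$ proves (iii).

\emph{Predictions.} Let $\vartheta(S)=s^{-1}P\sum_{i\in S}\nabla_{\mathrm{par}}\ell_i(f(x_i))$. By \eqref{eq:frame} and duality, $\|\vartheta(S)-\vartheta(S')\|_F\le L^2\sqrt{2k/s}$. In (i) and (ii), $G=\vartheta(S)\cdot x$. This settles (i). In (ii), the matrix of single-exchange differences of $\vartheta$ is $s^{-1}P\mathbf b$ for a matrix $\mathbf b$ of the form above, so its norm is at most $C'$.

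In (iii), $G=\nabla\Psi(W_*x)^\top\vartheta(S)\,x$. Its gradient in $x$ changes by at most $\|\vartheta(S)-\vartheta(S')\|_F\,(1+\gamma\|W_*\|_\op|x|)$. Its query average changes by at most $\sqrt2\,\|\vartheta(S)-\vartheta(S')\|_F$. These give the stated bound.
\end{proof}

\end{document}
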